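# Feedback Recovers Well-Connected Clusters of a Contractive Autoregression from Polylogarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series can be grouped by cross-predictability, that is, by how much the past of one helps to forecast another. When clusters are large and densely coupled, every pairwise effect is tiny and long records are needed. We show that feedback can remove this obstacle.

We consider $d$ sub-Gaussian series driven by an unknown contraction, and allow the analyst to apply a small input to every series. We assume that the random walk along cross-predictabilities mixes inside each cluster within a known time $\tau$, and that each series has weight at most $c/(\tau\log d)$ outside its cluster. For a fixed contraction factor, our algorithm recovers the clusters exactly, with high probability, from $\tau^2\,\mathrm{polylog}(d\tau)$ observations of one trajectory. It needs no linearity, no sparsity, no independence between noise coordinates, and no knowledge of the number of clusters.

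Feedback is essential. Even for linear Gaussian systems with two clusters and constant $\tau$, inputs of amplitude at most $B$, where $B\ge\sqrt{\log d}$, require $\Omega(d^{1/(2K)}/B^2)$ observations if they are chosen in $K$ rounds.

## 1 Introduction

Sensor networks in buildings, neural recordings and industrial plants produce many time series, often observed over a short period. A basic task is to find the groups of series that drive one another.

Hong, Gu and Whitehouse [1] formulated this task as recovering the diagonal blocks of the transition matrix of a Gaussian vector autoregression (VAR). Their aim was to succeed when the length $T$ is much smaller than the number of series $d$. Their guarantee is that each series selects at least one predictor, and none from another cluster. It requires a sampling error of order $\sqrt{\log d/T}$ to lie below the largest lagged covariance of each series.

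In a dense cluster of size $m$, these covariances can all be of order $m^{-1/2}$, and the condition then forces $T$ to exceed $m$. The obvious experiments do no better: a bounded perturbation of one series moves each of its neighbors by about $m^{-1/2}$, far below the noise.

We ask whether a length polylogarithmic in $d$ can nevertheless suffice. Our contributions are as follows.

- **Exact clustering with feedback (Theorem 4.2).** Suppose that the dynamics are contractive, the series are sub-Gaussian, and every series can be perturbed. If the clusters mix in time $\tau$ and are coupled weakly enough, then $\tau^2\,\mathrm{polylog}(d\tau)$ steps recover the whole partition. The dynamics may be dense and nonlinear, and are never estimated.
- **An exponential separation (Theorem 4.4).** On a class of linear Gaussian systems where our algorithm needs $\log^{4+o(1)}d$ steps, passive observation and all open-loop designs of the same amplitude need $\Omega(\sqrt d/\log d)$.
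- **The role of direction (Theorem 4.5).** If the clusters are well connected only after the direction of prediction is ignored, then bounded inputs need nearly $\sqrt d$ steps, even with unrestricted feedback.

The algorithm gives each series a phase and encodes the phases in the correlation between two random kicks. The responses let each series move its phase toward those of the series that predict it, without knowing which series these are. Periodically, all phases are doubled. Averaging holds each cluster together, while doubling magnifies tiny differences between clusters. The encoding is periodic, so the kicks do not grow.

## 2 Related Work

**Passive methods.** The method of [1] is related to sparse VAR estimation [2, 3], whose guarantees depend on the sparsity of the transition matrix. Spectral methods have been analyzed for VARs generated by stochastic block models [4, 5]; the exact recovery theorem in [5] assumes $T\gtrsim d^2\log^2d$. Kong and Valiant [6] estimate predictability without learning a predictor, using $O(\sqrt d)$ samples for isotropic covariates. These methods need no inputs, whereas ours does. Theorem 4.4 shows that no passive method can match our bound.

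**Input design.** Control perturbations have been used empirically to discover relations among building sensors [7]. Wagenmaker and Jamieson [8] choose inputs adaptively to estimate an entire linear system. Our target is only the partition.

**Query algorithms.** The components of a graph can be found with polylogarithmically many exact products with its incidence or adjacency matrix [9, 10]. These algorithms isolate individual edges, which in our setting are hidden by noise. A lower bound for one-sided bipartite queries in [9] is a combinatorial analogue of Theorem 4.5. Our proof of Theorem 4.4 follows the strategy of bounding the growth of information per round, used for eigenvector queries in [11].

**Synchronization.** Coupled chaotic systems are known to synchronize when the coupling overcomes the expansion [12]. Chaotic maps [13] and averaging dynamics [14] have both been used to cluster a given graph. We borrow this mechanism. The new tasks are to run it through an unknown noisy system and to prove that shared noise cannot lock two clusters together. Our measure of cross-predictability is a Gaussian version of the stable influences in [15].

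## 3 Methodology

We write $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. Scalar functions act on vectors coordinatewise. For $p=1,2$, let $\|\xi\|_{\psi_p}=\inf\{M:\mathbb E\exp(|\xi/M|^p)\le2\}$.

### 3.1 The Model

We observe $X_0,\dots,X_T\in\mathbb R^d$, where
$$X_{t+1}=f(X_t+u_t)+Z_t.\tag{3.1}$$
The input $u_t$ may depend on $X_0,\dots,X_t$ and on private randomness. The innovations $Z_t$ are i.i.d. over time with finite mean, and their coordinates may be arbitrarily dependent. The model of [1] is the case $f(x)=Ax$, with Gaussian innovations and $u_t=0$.

Fix a kick amplitude $\sigma\in(0,1]$. If $f$ is a contraction, the chain without inputs has a unique stationary law. Let $S$ have this law, let $Z$ be an independent innovation, and put $\omega=(S,Z)$. The response to a kick $\sigma g$, and its mean, are
$$F(g,\omega)=f(S+\sigma g)+Z,\qquad \bar F(g)=\mathbb E_\omega F(g,\omega).$$

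**Assumption 3.1.** *For some $a<1$, we have $\|f(x)-f(y)\|_2\le a\|x-y\|_2$ for all $x,y$, and $X_0$ is stationary. For an independent $g\sim N(0,I)$, every coordinate of $S$ and of $F(g,\omega)$ has $\psi_2$ norm at most $b$, where $b\ge1$.*

Let $c_{i,\alpha}$, $\alpha\in\mathbb N^d$, be the coefficients of $\bar F_i$ in the orthonormal Hermite basis, and set
$$\Gamma_i(\rho)=\sum_\alpha c_{i,\alpha}^2\prod_j\rho_j^{\alpha_j}.$$
Suppose that each kick $g_j$ is read with independent Gaussian noise, so that the reading has squared correlation $\rho_j$ with $g_j$. Then $\Gamma_i(\rho)-\Gamma_i(0)$ is the variance of the response of series $i$ explained by the best forecast from these readings.

**Definition 3.2 (Cross-Predictability).** *The cross-predictability of series $i$ from series $j$ is*
$$W_{ij}=\frac{\partial\Gamma_i}{\partial\rho_j}\big(\tfrac12\mathbf 1\big)=\sum_\alpha \alpha_j\,2^{1-|\alpha|}c_{i,\alpha}^2 .$$

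Thus $W_{ij}$ is the rate at which information about the kick to $j$ improves the forecast of $i$. It vanishes exactly when $\bar F_i$ does not depend on $g_j$. For a VAR, $W_{ij}=\sigma^2A_{ij}^2$.

### 3.2 The Algorithm

The algorithm is given $a$, $b$ and a number $\tau\ge1$. With $\ell=\log(d\tau)$ and a large constant $C_1=C_1(b)$, set
$$q=\lceil C_1\log(\tau\log d)\rceil,\quad N=\lceil C_1\tau^2q^2\ell^2\rceil,\quad \eta=\frac\tau N,\quad R=\lceil11\log_2d\rceil,\quad L=\Big\lceil\frac{14\ell}{1-a}\Big\rceil .$$
For $\nu=1,\dots,2q$, put
$$x_\nu=\frac{(2\nu-1)\pi}{2q},\qquad t_\nu=\frac{\sin x_\nu}4,\qquad \pi_\nu=\frac1{4q^2\sin^2(x_\nu/2)}.$$
The $\pi_\nu$ sum to one by Lemma E.1. The following subroutine returns a nearly unbiased estimate of $Wp$.

**Probe$(p)$, for $p\in[-1,1]^d$.**

1. Draw $\nu$ with probability $\pi_\nu$, and independent $g,v\sim N(0,I)$. Set $\rho=\frac12\mathbf 1+t_\nu p$ and $g^\rho=\rho\circ g+\sqrt{1-\rho^2}\circ v$.
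2. Apply no input for $L$ steps, then apply $\sigma g$. Call the next state $Y$.
3. Apply no input for $L$ steps, then apply $\sigma g^\rho$. Call the next state $Y'$.
4. Return $4q(-1)^{\nu+1}\,Y\circ Y'$.

We also use two functions of period 4. The triangle wave $s$ equals $x$ on $[-1,1]$ and $2-x$ on $[1,3]$. The window $h$ equals $8\max(1-2|x|,0)$ on $[-2,2]$.

**Algorithm 1.**

1. Draw the phases $\theta\sim N(0,d^{-2}I)$.
2. Run $R$ epochs. In each epoch:
   - Repeat $N$ times: draw $\chi$ uniformly from $[0,4)$ and set
   $$\theta\leftarrow\theta+\eta\,h(\theta-\chi\mathbf 1)\circ\mathrm{Probe}\big(s(\theta-\chi\mathbf 1)\big).$$
   - Set $\theta\leftarrow2\theta$.
3. Sort the real numbers $\theta_i$ and cut the list at every gap larger than 1. Output the resulting groups.

The computation consists of $O(d)$ operations per probe and one sort.

## 4 Main Results

Given a partition of $\{1,\dots,d\}$, let $\mathcal C(i)$ be the part containing $i$, and define
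$$(\mathcal L\theta)_i=\sum_{j\in\mathcal C(i)}W_{ij}(\theta_j-\theta_i).$$
This matrix generates a walk that stays inside a cluster and moves from each series to the series that predict it.

**Definition 4.1 ($(\tau,\varepsilon)$-Clustering).** *A partition is a $(\tau,\varepsilon)$-clustering if*

1. *any two rows of $e^{\tau\mathcal L}$ from the same cluster are within total variation distance $1/4$, and*
2. *$\sum_{j\notin\mathcal C(i)}W_{ij}\le\varepsilon$ for every $i$.*

If each $f_i$ depends only on the coordinates in $\mathcal C(i)$, the second condition holds with $\varepsilon=0$. The number and sizes of the clusters are unrestricted.

**Theorem 4.2.** *There are constants $C_1,C,d_0$, depending only on $b$, with the following property. Let $d\ge d_0$ and $\tau\ge1$. Suppose that Assumption 3.1 holds and that the system has a $(\tau,\varepsilon)$-clustering with $\varepsilon\le10^{-6}/(\tau\log d)$. Then, with probability at least $1-1/d$, Algorithm 1 outputs exactly this partition and all its inputs satisfy $\|u_t\|_\infty\le C\sigma\sqrt{\log(d\tau)}$. The number of time steps is*
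$$T\le\frac{C\,\tau^2\log^4(d\tau)\,\log^2(\tau\log d)}{1-a}.$$

For VARs, the mixing condition can be checked through a spectral gap.

**Corollary 4.3.** *Let $f(x)=Ax$, where $\|A\|_2\le a<1$ and $A$ is block diagonal up to a permutation. Let the innovations be centered Gaussian, and let $X_0$ be stationary with all variances at most 1. Suppose that row $i$ and column $i$ of $A$ have equal Euclidean norms for each $i$, as holds for normal $A$. Suppose also that, for a known $\kappa\in(0,1]$, every block $\mathcal C$ satisfies*
$$\frac12\sum_{i,j\in\mathcal C}A_{ij}^2(v_i-v_j)^2\ge\kappa\sum_{i\in\mathcal C}v_i^2\quad\text{whenever}\quad\sum_{i\in\mathcal C}v_i=0.$$
*For large $d$, Algorithm 1 with $\sigma=1$ recovers the blocks with probability at least $1-1/d$ in $(1-a)^{-1}\kappa^{-2}\,\mathrm{polylog}(d/\kappa)$ steps.*

The innovation covariance here may be singular and may correlate different blocks.

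We turn to lower bounds. A procedure has **$K$ rounds** if time is divided in advance into $K$ intervals, and all inputs for an interval are chosen at its start. The inputs for the first interval are chosen before anything is observed. Open-loop designs and passive observation have $K=1$.

Let $\tau_0$ be a sufficiently large absolute constant. Let $\mathcal P$ be the class of systems with $f(x)=Ax$, $\|A\|_2\le\frac12$, $Z_t\sim N(0,I)$ and stationary $X_0$, that have a $(\tau_0,0)$-clustering into two parts for $\sigma=1$. These systems satisfy Assumption 3.1 with $b=3$.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds for all large even $d$ and all $B\ge\sqrt{\log d}$. Consider any $K$-round procedure with $\|u_t\|_\infty\le B$ and*
$$1\le T\le c\,d^{1/(2K)}/B^2 .$$
*On some system in $\mathcal P$, it labels at least three quarters of the series correctly, up to exchanging the labels, with probability at most $1/10$.*

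Take $B=C\sqrt{\log d}$, and stop Algorithm 1 if an input would exceed this bound. On $\mathcal P$, it needs $O(\log^4d\,(\log\log d)^2)$ steps, while every open-loop design needs $\Omega(\sqrt d/\log d)$. Moreover, polylogarithmic length requires $\Omega(\log d/\log\log d)$ rounds.

Finally, define $\mathcal P_{\rm sym}$ in the same way as $\mathcal P$, with $W+W^\top$ in place of $W$ in Definition 4.1. This class allows many series that predict others but cannot themselves be predicted.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that the following holds for all large even $d$ and all $B\ge\sqrt{\log d}$. Consider any procedure, with unrestricted feedback, that has $\|u_t\|_\infty\le B$ and $1\le T\le c\sqrt{d/\log(dB)}$. On some system in $\mathcal P_{\rm sym}$, it recovers the partition exactly with probability at most $1/10$.*

## 5 Conclusion

For contractive, sub-Gaussian systems with rapidly mixing and weakly coupled clusters, feedback reduces the worst-case length needed for clustering from a power of $d$ to a power of $\log d$. The result requires the ability to perturb every series, and known bounds on $a$, $b$ and $\tau$. Long, thin clusters have large $\tau$ and do not enjoy a polylogarithmic bound. We do not know whether the factor $\tau^2$ is optimal. We have not optimized constants or logarithms, and we report no experiments.

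## A Proof of Theorem 4.2

We must show that the final phases are close within each cluster and far apart across clusters. The argument has three steps.

(1) We show that each update is an averaging step inside the clusters, plus errors that stay small over the whole run. This occupies §A.1, §A.2 and §A.3.

(2) We show in §A.4 that averaging outweighs doubling, so no cluster is split.

(3) We show in §A.5 that no two clusters are merged. For this we compare two runs that share all their noise and differ only in the initial mean phase of one cluster.

Corollary 4.3 is derived in §A.6. Below, $C$ denotes constants that depend only on $b$. We choose $C_1$ after these constants and $d_0$ last. In particular, we may assume $R\le17\log d$ and $NR+1\le(d\tau)^3$.

### A.1 The Idealized Probe

Let $\omega,\omega'$ be independent copies of $(S,Z)$, independent of $(\nu,g,v)$. If the system forgot its past completely between kicks, the probe would return
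$$Q(p)=4q(-1)^{\nu+1}F(g,\omega)\circ F(g^\rho,\omega').$$
We define $Q(p)$ for all $p$ using the same random variables.

**Lemma A.1.** *The matrix $W$ is nonnegative, with row sums at most 1. Put $\beta=4q^22^{-q}$. For all $p,p'\in[-1,1]^d$ and all $i$:*

*(a) $\mathbb EQ(p)=Wp+r(p)$, where $r(0)=0$ and $\|r(p)-r(p')\|_\infty\le\beta\|p-p'\|_\infty$.*

*(b) $\|Q_i(p)\|_{\psi_1}\le Cq$ and $\|Q_i(p)-Q_i(p')\|_{\psi_1}\le Cq\|p-p'\|_\infty$.*

The lemma is proved in Section B. For large $C_1$ we have $\beta\le10^{-6}/(\tau\log d)$. Hence $\gamma:=17(\varepsilon+\beta)$ satisfies
$$\tau R\gamma\le1/400.\tag{A.1}$$

### A.2 The Drift of the Phases

Define
$$H(\theta)=h(\theta-\chi\mathbf 1)\circ Q\big(s(\theta-\chi\mathbf 1)\big),\qquad \operatorname{osc}(\theta)=\max_i\max_{j\in\mathcal C(i)}|\theta_i-\theta_j|.$$
Let $\phi(x)=\frac14\int_{-2}^2h(y)s(y+x)\,dy$. On $[-2,2]$, the function $h/4$ is an even probability density supported on $[-\frac12,\frac12]$. So $\phi$ is 1-Lipschitz and bounded by 1, and $\phi(x)=x$ for $|x|\le\frac12$.

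By periodicity, $\mathbb E_\chi[h(\theta_i-\chi)s(\theta_j-\chi)]=\phi(\theta_j-\theta_i)$. Lemma A.1(a) therefore gives
$$\mathbb EH(\theta)=\mathcal L\theta+G(\theta)\qquad\text{whenever }\operatorname{osc}(\theta)\le\tfrac12,\tag{A.2}$$
where
$$G_i(\theta)=\sum_{j\notin\mathcal C(i)}W_{ij}\phi(\theta_j-\theta_i)+\mathbb E_\chi\big[h(\theta_i-\chi)\,r_i(s(\theta-\chi\mathbf 1))\big].$$
The first term is bounded by $\varepsilon$ and is $2\varepsilon$-Lipschitz in the sup norm. The second is bounded by $\beta$ and is $17\beta$-Lipschitz, since $h$ is 16-Lipschitz with mean 1. Thus, for all $\theta,\theta'$,
$$\|G(\theta)\|_\infty\le\gamma,\qquad\|G(\theta)-G(\theta')\|_\infty\le\gamma\|\theta-\theta'\|_\infty.\tag{A.3}$$

Put $\xi(\theta)=H(\theta)-\mathbb EH(\theta)$. Both $h$ and $s$ are bounded and Lipschitz, so Lemma A.1(b) gives a constant $C_2=C_2(b)$ such that
$$\|\xi_i(\theta)\|_{\psi_1}\le C_2q,\qquad\|\xi_i(\theta)-\xi_i(\theta')\|_{\psi_1}\le C_2q\|\theta-\theta'\|_\infty.\tag{A.4}$$

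### A.3 Control of the Error Terms

**Memory of the system.** Consider a block of $L$ idle steps followed by a kick, and let $x$ be the state at its start. Draw an auxiliary independent stationary state $\tilde S$. Run it through the idle steps with the actual innovations, and call the result $S$. Let $Z$ be the innovation at the kick.

The pairs $\omega=(S,Z)$ so obtained are i.i.d. across blocks, have the law specified in §3.1, and are independent of the algorithm's random draws. By contraction, the actual response differs from the ideal response $F(\cdot,\omega)$ by at most $a^L\|x-\tilde S\|_2$ in Euclidean norm.

Given the earlier probes, $\chi$ and $\nu$, each of $g$ and $g^\rho$ is standard Gaussian. By Assumption 3.1 and a union bound, the following therefore holds with probability at least $1-d^{-12}$: all coordinates of $X_0$, of the auxiliary states, of the vectors $g,g^\rho$, and of the ideal responses are at most $M_0=C\sqrt\ell$ in absolute value. This includes the claimed bound on the inputs.

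On this event, suppose that a block starts with $\|x\|_2\le M_0\sqrt d+1$. Since $a^L\le(d\tau)^{-14}$, the error in its response is at most
$$(d\tau)^{-14}(2M_0\sqrt d+1)\le(d\tau)^{-12}.$$
The next block then also starts with $\|x\|_2\le M_0\sqrt d+1$. By induction, the error bound holds for all blocks.

Number the probes $n=0,\dots,NR-1$, and let $\theta_n$ be the phase vector before probe $n$. We obtain i.i.d. copies $H_n$ of the random function $H$ such that
$$\theta_{n+1}=\lambda_n\big(\theta_n+\eta H_n(\theta_n)+\eta e_n\big),\tag{A.5}$$
where $\lambda_n=2$ if $N$ divides $n+1$, and $\lambda_n=1$ otherwise. On the event above,
$$\tau R\max_n\|e_n\|_\infty\le\tau R\cdot32q(2M_0+1)(d\tau)^{-12}\le d^{-11}.\tag{A.6}$$

**Fluctuations.** The matrix $P=I+\eta\mathcal L$ is stochastic and block diagonal. Let $(\zeta_n)$ be martingale differences in $\mathbb R^d$ whose coordinates have conditional $\psi_1$ norm at most $2C_2qM$, where $M$ is known at time zero. We claim that, with probability at least $1-d^{-12}$,
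$$\eta\Big\|\sum_{m=n_0}^{n-1}P^{n-1-m}\zeta_m\Big\|_\infty\le\frac M{200}\qquad\text{for all }0\le n_0<n\le NR.\tag{A.7}$$

Indeed, each coordinate of $P^{n-1-m}\zeta_m$ is a convex combination of coordinates of $\zeta_m$. It obeys the same $\psi_1$ bound, whatever their dependence. Apply Lemma E.2 with $x=20\ell$ to each of the at most $(d\tau)^7$ choices of $n_0$, $n$ and the coordinate. The left side of (A.7) is then at most
$$C\eta qM\sqrt{NR\ell}=CM\tau q\sqrt{R\ell/N}\le CM\sqrt{17/C_1},$$
which proves the claim for large $C_1$.

### A.4 Synchronization Within Clusters

Let $\xi_n$ be $H_n(\theta_n)$ minus its conditional mean given the past. Call the run *good* if three conditions hold: $\operatorname{osc}(\theta_0)\le\frac14$, the event giving (A.6) occurs, and (A.7) holds for $\zeta_n=\xi_n$ with $M=1$. The run is good with probability at least $1-3d^{-12}$.

Consider an epoch of a good run that starts at $n_0$ with $\operatorname{osc}(\theta_{n_0})\le\frac14$. As long as the earlier iterates have oscillation at most $\frac12$, (A.2) and (A.5) show that the phase vector at step $n$, before any doubling, equals
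$$P^{n-n_0}\theta_{n_0}+\eta\sum_{m=n_0}^{n-1}P^{n-1-m}\big(\xi_m+G(\theta_m)+e_m\big).$$
The second term has sup norm at most $\frac1{200}+\tau\gamma+d^{-11}\le\frac1{100}$. Multiplication by $P$ does not increase oscillation. By induction, the oscillation is at most $\frac14+\frac1{50}<\frac12$ throughout the epoch.

In the $\ell_\infty\to\ell_\infty$ operator norm, $\|\mathcal L\|\le2$ and $e^{t\mathcal L}$ is a contraction. Taylor's formula gives $\|e^{\eta\mathcal L}-P\|\le2\eta^2$, and telescoping gives
$$\|e^{\tau\mathcal L}-P^N\|\le2\tau^2/N\le1/20.$$
So two rows of $P^N$ from one cluster are within total variation distance $0.3$. Consequently, $\operatorname{osc}(P^N\theta)\le0.3\operatorname{osc}(\theta)$. After doubling,
$$\operatorname{osc}(\theta_{n_0+N})\le2\big(0.3\cdot\tfrac14+\tfrac1{50}\big)<\tfrac14 .$$
Induction over the epochs shows that every good run satisfies
$$\operatorname{osc}(\theta_n)\le\tfrac12\qquad(0\le n\le NR).\tag{A.8}$$

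### A.5 Separation Between Clusters

Fix a cluster $\mathcal C$ and series $i\in\mathcal C$, $j\notin\mathcal C$. Let $\mathcal E$ be the event that their final phases differ by at most 1.

Write $\theta_0=\theta^\perp+\mu\mathbf 1_{\mathcal C}$, where $\mu$ is the average of $\theta_0$ over $\mathcal C$. Then $\mu\sim N(0,d^{-2}|\mathcal C|^{-1})$ is independent of $\theta^\perp$. For the analysis, introduce a second run $(\theta'_n)$ in which $\mu$ is replaced by an independent copy $\mu'$. It shares $\theta^\perp$, $X_0$, the innovations, the auxiliary states and all draws $(\chi,\nu,g,v)$ with the first run. Let $\mathcal E'$ be the corresponding event.

Given the shared randomness, $\mathcal E$ and $\mathcal E'$ are independent and equally likely. By Jensen's inequality,
$$\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E').\tag{A.9}$$

Put $\delta=\mu-\mu'$. It is Gaussian with variance at least $2d^{-3}$, so $\mathbb P(|\delta|<d^{-10})\le d^{-8.5}$. Define
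$$D_n=2^{-\lfloor n/N\rfloor}(\theta_n-\theta_n'),\qquad \zeta_n=2^{-\lfloor n/N\rfloor}(\xi_n-\xi'_n)\,\mathbb 1\{\|D_n\|_\infty\le2|\delta|\}.$$
The $\zeta_n$ are martingale differences for the joint history of the two runs. By the second bound in (A.4), their coordinates have conditional $\psi_1$ norm at most $2C_2q|\delta|$. Hence (A.7) applies with $M=|\delta|$.

With probability at least $1-d^{-8}$, this instance of (A.7) holds, both runs are good, and $|\delta|\ge d^{-10}$. We show that in this case
$$\|D_n-\delta\mathbf 1_{\mathcal C}\|_\infty\le|\delta|/4\qquad(0\le n\le NR).\tag{A.10}$$

We have $D_0=\delta\mathbf 1_{\mathcal C}$. Suppose that (A.10) holds at all steps $m<n$. The indicator in $\zeta_m$ then equals 1, and (A.8) allows us to use (A.2) in both runs. Subtracting the two recursions and using (A.3), we get
$$D_{m+1}=PD_m+\eta\zeta_m+\eta w_m,\qquad\|w_m\|_\infty\le2\gamma|\delta|+\|e_m\|_\infty+\|e'_m\|_\infty .$$
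Since $P\mathbf 1_{\mathcal C}=\mathbf 1_{\mathcal C}$ and $\eta n\le\tau R$, the bounds (A.1), (A.6) and (A.7) yield
$$\|D_n-\delta\mathbf 1_{\mathcal C}\|_\infty\le\frac{|\delta|}{200}+2\tau R\gamma|\delta|+2d^{-11}\le\frac{|\delta|}4 .$$
This proves (A.10).

At $n=NR$, the final phases therefore satisfy
$$\big|(\theta_i-\theta_j)-(\theta_i'-\theta_j')\big|\ge2^R|\delta|/2\ge d/2>2.$$
So $\mathcal E$ and $\mathcal E'$ do not both occur, and (A.9) gives $\mathbb P(\mathcal E)\le d^{-4}$.

Now take a union bound over $i,j$. With probability at least $1-1/d$, the run is good and all phases from different clusters are more than 1 apart. By (A.8), phases in one cluster are within $\frac12$, so the sorting step returns the partition. The number of time steps is $2(L+1)NR$, which obeys the stated bound. ∎

### A.6 The Linear Case

Under the hypotheses of Corollary 4.3, the coordinates of $S$ and $F(g,\omega)$ are centered Gaussians of variance at most 2. So we may take $b=3$ and $\varepsilon=0$.

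Each row sum of $W=A\circ A$ equals the corresponding column sum. Hence $e^{t\mathcal L}$ preserves the mean on each block, and
$$\langle v,\mathcal Lv\rangle=-\frac12\sum_{i,j}W_{ij}(v_i-v_j)^2.$$
It follows that $e^{t\mathcal L}$, and hence its transpose, contracts mean-zero vectors on a block by $e^{-\kappa t}$ in Euclidean norm. Two rows from one block are thus within total variation distance $\sqrt d\,e^{-\kappa t}$. For $d\ge16$, this is at most $1/4$ at $\tau=(\log d)/\kappa$, and Theorem 4.2 applies. ∎

## B Proof of Lemma A.1

The functions $F_i(\cdot,\omega)$ and $\bar F_i$ are 1-Lipschitz. By the Gaussian Poincaré inequality, $\sum_{\alpha\ne0}c_{i,\alpha}^2\le1$. Since $n2^{1-n}\le1$ for integers $n\ge1$, the row sums of $W$ are at most 1. Nonnegativity is clear from Definition 3.2.

**Part (a).** Independence of $\omega,\omega'$ and Mehler's formula give
$$\mathbb E[F_i(g,\omega)F_i(g^\rho,\omega')\mid\nu]=\Gamma_i(\rho).$$
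Expand $\Gamma_i(\frac12\mathbf 1+z)=\sum_{n\ge0}\Gamma_{i,n}(z)$, where $\Gamma_{i,n}$ is a homogeneous polynomial of degree $n$. All coefficients are nonnegative, and the series converges absolutely for $\|z\|_\infty\le\frac12$. Moreover,
$$\Gamma_{i,1}(p)=(Wp)_i,\qquad\sum_{n\ge1}2^{-n}\Gamma_{i,n}(\mathbf 1)\le\Gamma_i(\mathbf 1)-\Gamma_i(0)\le1.\tag{B.1}$$
Therefore
$$\mathbb EQ_i(p)=\sum_{n\ge0}\mu_n\Gamma_{i,n}(p),\qquad\mu_n=4q\sum_\nu\pi_\nu(-1)^{\nu+1}t_\nu^n .$$

Apply Lemma E.1 to $(\frac14\sin x)^n$. It shows that $\mu_1=1$ and that $\mu_n=0$ for every other $n\le q$. For all $n$, we have $|\mu_n|\le4q\,4^{-n}$.

Thus $r_i(p)=\sum_{n>q}\mu_n\Gamma_{i,n}(p)$, which vanishes at $p=0$. A monomial of degree $n$ is $n$-Lipschitz on $[-1,1]^d$ in the sup norm. By (B.1), the Lipschitz constant of $r_i$ is at most
$$4q\sum_{n>q}n4^{-n}\Gamma_{i,n}(\mathbf 1)\le4q\max_{n>q}n2^{-n}\le\beta .$$

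**Part (b).** The inequality $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$ holds without independence. It gives $\|Q_i(p)\|_{\psi_1}\le4qb^2$.

For the increment, we use the rotation argument of Maurey and Pisier [16]. Fix $\nu$ and $\omega'$, and let $\rho,\rho'\in[\frac14,\frac34]^d$ correspond to $p,p'$. Put $\vartheta_0=\arccos\rho$ and $\vartheta_1=\arccos\rho'$, so that $\|\vartheta_1-\vartheta_0\|_\infty\le\|p-p'\|_\infty$. With $\vartheta_y=(1-y)\vartheta_0+y\vartheta_1$, define
$$U_y=\cos\vartheta_y\circ g+\sin\vartheta_y\circ v,\qquad U_y^\perp=-\sin\vartheta_y\circ g+\cos\vartheta_y\circ v .$$
For each $y$, these are independent standard Gaussian vectors. If $F_i(\cdot,\omega')$ is smooth, then
$$F_i(g^{\rho'},\omega')-F_i(g^\rho,\omega')=\int_0^1\big\langle\nabla F_i(U_y,\omega'),(\vartheta_1-\vartheta_0)\circ U_y^\perp\big\rangle\,dy .$$
Given $U_y$, the integrand is centered Gaussian with variance at most $\|p-p'\|_\infty^2$. By Jensen's inequality, the integral has $\psi_2$ norm at most $2\|p-p'\|_\infty$. Mollification and Fatou's lemma extend this bound to Lipschitz $F_i$.

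The bound is uniform in $\nu$ and $\omega'$, so it also holds unconditionally. The product inequality now gives
$$\|Q_i(p)-Q_i(p')\|_{\psi_1}\le8qb\|p-p'\|_\infty.\qquad∎$$

## C Proof of Theorem 4.4

We construct a random system, reduce its trajectory to a regression, and show that each round multiplies the available information by at most $CT^2B^4$. Constants in this section and the next are absolute.

### C.1 Construction of the Hard Instance

Let $m=d/2$ and $\mathbf e_i^\pm=(\mathbf e_{2i-1}\pm\mathbf e_{2i})/\sqrt2$, where the $\mathbf e_j$ are the standard basis vectors. Draw $z$ uniformly from $\{\pm1\}^m$, and an independent $m\times m$ standard Gaussian matrix $\Omega$. Set
$$M_{ij}=\frac{\Omega_{ij}\mathbb 1\{z_i=z_j\}}{6\sqrt m},\qquad A=\sum_{i,j}M_{ij}\,\mathbf e_i^-(\mathbf e_j^+)^\top .$$
Both series in pair $i$ have label $z_i$. With probability $1-o(1)$, we have $\|A\|_2\le\|\Omega\|_2/(6\sqrt m)\le\frac12$, and each label is taken by at least $m/3$ pairs.

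The entry of $W$ between a series in pair $i$ and a series in pair $j$ is $M_{ij}^2/4$. Call the sum of the entrywise minima of two rows their *overlap*. Apply Hoeffding's inequality to the indicators of $\min(\Omega_{ij}^2,\Omega_{i'j}^2)\ge1$, and take a union bound over $i,i'$. With probability $1-o(1)$, any two rows of $W$ from one cluster have overlap at least a constant $c_0>0$.

Since $I+\mathcal L\ge W$ entrywise, we have $e^{\mathcal L}=e^{-1}e^{I+\mathcal L}\ge W/e$. For integer $t$, rows of $e^{t\mathcal L}$ from one cluster are therefore within total variation distance $(1-c_0/e)^t$. So the system lies in $\mathcal P$ with probability $1-o(1)$.

### C.2 Reduction to a Regression

Because $A^2=0$, the state $X_0=AZ_{-2}+Z_{-1}$ is stationary for every $\Omega$. Use superscripts $\pm$ for coordinates along the vectors $\mathbf e_i^\pm$. Then $X_t^+=Z_{t-1}^+$. With $u_{-1}=0$, define
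$$x_t=Z_{t-1}^++u_t^+,\qquad y_t=X_{t+1}^-=Mx_t+Z_t^-\qquad(-1\le t<T).$$

Condition on all the $Z_t^+$ and on the private randomness. These are independent of $z$, $\Omega$ and the $Z_t^-$. With probability $1-o(1)$, all coordinates of the $Z_t^+$ are at most $3\sqrt{\log d}$ in absolute value, so that $\|x_t\|_\infty\le5B$. Fix such a realization.

Assign $t=-1$ to the first round. The vectors $x_t$ of each round are then deterministic functions of the vectors $y_t$ of earlier rounds.

Consider the first $r$ rounds, and write $x^{(j)},y^{(i)}$ for the coordinate paths over these rounds. Define
$$V_\pm=I+\frac1{36m}\sum_{j:z_j=\pm1}x^{(j)}x^{(j)\top}=\bar V\pm\Delta,\qquad\Delta=\frac1{72m}\sum_jz_j\,x^{(j)}x^{(j)\top}.$$
Let $\varphi_V$ be the density of $N(0,V)$. For fixed $y$, the design $x$ is fixed, so we may integrate out the Gaussian rows of $M$. The law $\mathbb P_z$ of $y$ given $z$ has density
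$$\prod_{i=1}^m\varphi_{V_{z_i}}(y^{(i)}).\tag{C.1}$$

Let $\mathbb Q$ be the law of $y$ when $M$ instead has i.i.d. $N(0,1/(72m))$ entries. Its density is $\prod_i\varphi_{\bar V}(y^{(i)})$, which does not involve $z$. Put $I_r=\mathbb E_z\,\mathrm{KL}(\mathbb P_z\|\mathbb Q)$, with both laws restricted to the first $r$ rounds. Thus $I_0=0$.

### C.3 Information Gained in One Round

Multiply each $y^{(i)}$ by the inverse of the lower Cholesky factor of $V_{z_i}$, and collect the results as the rows of a matrix $\Xi$. By (C.1), given $z$ and the earlier rounds, the new entries of $\Xi$ in each round are independent standard normals. So $\Xi$ is a standard Gaussian matrix, with $m$ rows and at most $T+1\le m$ columns.

Given the earlier rounds, the new parts of the paths $y^{(i)}$ are independent Gaussians under both $\mathbb P_z$ and $\mathbb Q$. Their conditional means are linear in the old parts. The conditional divergence for path $i$ therefore has the form
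$$k_{z_i}+\tfrac12\|J_{z_i}\Xi_i^{\rm old}\|_2^2,$$
where the numbers $k_\pm\ge0$ and the matrices $J_\pm$ are functions of $V_\pm$ and $\bar V$.

Hold these matrices fixed, replace $\Xi_i^{\rm old}$ by a fresh standard Gaussian vector, and average. The result is one term in the chain rule for $\mathrm{KL}(N(0,V_\pm)\|N(0,\bar V))$. Hence Lemma E.3 gives
$$k_\pm+\tfrac12\|J_\pm\|_F^2\le\tfrac12\|\Delta\|_F^2 .$$
Summing the conditional divergences over $i$ yields
$$I_r-I_{r-1}\le\mathbb E\big[(m+\|\Xi\|_2^2)\|\Delta\|_F^2\big]\le10m\,\mathbb E\|\Delta\|_F^2+CT^2B^4.\tag{C.2}$$
The last step uses $\|\Delta\|_F^2\le CT^2B^4$ and $\mathbb E[\|\Xi\|_2^2\mathbb 1\{\|\Xi\|_2^2>9m\}]\le C$.

The matrix $\Delta$ depends only on $z$ and the first $r-1$ rounds. Suppose for a moment that those rounds are drawn from $\mathbb Q$, independently of $z$. Given those rounds, each entry $\Delta_{tt'}$ is a Rademacher sum with coefficients at most $B^2/m$ in absolute value. Hence
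$$\mathbb E\exp\big(m\Delta_{tt'}^2/(4B^4)\big)\le\sqrt2.$$
Under the true law, Lemma E.4 therefore gives $m\,\mathbb E\Delta_{tt'}^2\le4B^4(I_{r-1}+1)$. Substituting into (C.2), we obtain
$$1+I_r\le CT^2B^4(1+I_{r-1}).\tag{C.3}$$

### C.4 Probability of Success

Iterating (C.3) gives $I_K\le(Cc^2)^Kd\le m/200$ when $c$ is small.

Under $\mathbb Q$, the output is independent of $z$, so it succeeds with probability at most $2e^{-m/8}$ by Hoeffding's inequality. By Lemma E.4, its true success probability is at most
$$\frac{m/200+\log2}{m/8-\log2}\le\frac1{20}$$
for large $d$. The exceptional events in §C.1 and §C.2 have probability $o(1)$. Hence the success probability is at most $1/10$ on some system in $\mathcal P$. ∎

## D Proof of Theorem 4.5

Take $m=d/2$ *sources* with independent uniform labels $z_j\in\{\pm1\}$, and $m$ *sinks* with fixed labels $w_i=(-1)^i$. The coefficient of source $j$ in the equation for sink $i$ is $\Omega_{ij}\mathbb 1\{w_i=z_j\}/(6\sqrt m)$. All other entries of $A$ are zero.

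Put $\tilde W=W+W^\top$. As in §C.1, the following holds with probability $1-o(1)$: $\|A\|_2\le\frac12$, and any two sinks, or any two sources, from one cluster have rows of $\tilde W$ with overlap at least $c_0$.

A source's row of $\tilde W^2$ is a combination of sink rows of $\tilde W$ with total weight in $[c_0,1]$. So it overlaps the $\tilde W$-row of each sink in its cluster by at least $c_0^2$. At time 1, the transition matrix of the symmetrized walk dominates $(\tilde W+\tilde W^2/2)/e$. Hence the system lies in $\mathcal P_{\rm sym}$.

Let $x_t$ be the source coordinates of $X_t+u_t$, and let $y_t$ be the sink coordinates of $X_{t+1}$. Condition on the source innovations and the private randomness, as in §C.2. The derivation of (C.1) allows unrestricted feedback, so $\mathbb P_z$ has density $\prod_i\varphi_{V_{w_i}}(y^{(i)})$. It depends on $z$ only through the two matrices $V_\pm$, each of order $T_1=T+1$.

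Put $\epsilon=1/(mT_1)$. Round the entries of each $V=V_\pm$ to multiples of $\epsilon/(2T_1)$, and add $\epsilon I/2$. The result $V'$ satisfies $V\preceq V'\preceq(1+\epsilon)V$. Hence $\varphi_V\le e^{1/(2m)}\varphi_{V'}$ everywhere.

Since $\|x_t\|_\infty\le5B$, all rounded pairs lie in a set $\mathcal G$ of positive definite pairs, independent of $z$, with $\log|\mathcal G|\le CT^2\log(dB)$. Let $\mathbb Q$ be the uniform mixture over $\mathcal G$ of the densities $\prod_i\varphi_{V'_{w_i}}$. Then
$$d\mathbb P_z/d\mathbb Q\le\sqrt e\,|\mathcal G|\qquad\text{for every }z.$$

Exact recovery determines $z$, and so has probability at most $2^{-m}$ under $\mathbb Q$. Its true probability is at most $\sqrt e\,|\mathcal G|2^{-m}$, which is $o(1)$ for small $c$. The exceptional events also have probability $o(1)$, which proves the theorem. ∎

## E Auxiliary Results

We use standard facts about $\psi_p$ norms and Gaussian matrices from [17]. In particular, a standard Gaussian matrix with at most $m$ rows and $m$ columns has norm above $2\sqrt m+t$ with probability at most $2e^{-ct^2}$. Hermite expansions and Mehler's formula are treated in [15, Chapter 11].

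**Lemma E.1 (M. Riesz's interpolation formula [18, Chapter X]).** *With $x_\nu,\pi_\nu$ as in §3.2, we have $\sum_\nu\pi_\nu=1$. Every trigonometric polynomial $U$ of degree at most $q$ satisfies*
$$U'(0)=q\sum_{\nu=1}^{2q}\pi_\nu(-1)^{\nu+1}U(x_\nu).$$

**Lemma E.2 (Bernstein's inequality for martingales [19, Chapter 2]).** *Let $\xi_1,\dots,\xi_n$ be real martingale differences with conditional $\psi_1$ norms at most $M$. For $x>0$ and an absolute constant $C$,*
$$\mathbb P\Big(\Big|\sum_j\xi_j\Big|>CM(\sqrt{nx}+x)\Big)\le2e^{-x}.$$

**Lemma E.3.** *If $U,V\succeq I$, then $\mathrm{KL}(N(0,V)\|N(0,U))\le\frac12\|V-U\|_F^2$.*

*Proof.* The divergences in the two directions are nonnegative and sum to $\frac12\|U^{-1/2}(V-U)V^{-1/2}\|_F^2$. ∎

**Lemma E.4 (Change of measure).** *For probability laws $\mathbb P,\mathbb Q$, a bounded function $U$, and an event $\mathcal E$ with $0<\mathbb Q(\mathcal E)<1$,*
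$$\mathbb E_{\mathbb P}U\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^U,\qquad\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}.$$

The first bound is the Donsker–Varadhan inequality. The second follows by taking $U=\mathbb 1_{\mathcal E}\log(1/\mathbb Q(\mathcal E))$.

## References

[1] D. Hong, Q. Gu and K. Whitehouse. High-dimensional time series clustering via cross-predictability. *AISTATS*, PMLR 54:642–651, 2017.

[2] F. Han, H. Lu and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *JMLR*, 2015.

[3] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 2015.

[4] G. S. Guðmundsson and C. Brownlees. Detecting groups in large vector autoregressions. *Journal of Econometrics*, 2021.

[5] B. Martin, J. Agterberg, M. Cucuringu, A. Luati and F. Sanna Passino. Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922, 2026.

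[6] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[7] J. Koh, B. Balaji, V. Akhlaghi, Y. Agarwal and R. Gupta. Quiver: Using control perturbations to increase the observability of sensor data in smart buildings. Preprint, 2016.

[8] A. Wagenmaker and K. Jamieson. Active learning for identification of linear dynamical systems. *COLT*, 2020.

[9] X. Sun, D. P. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019.

[10] A. Auza and T. Lee. On the query complexity of connectivity with global queries. arXiv:2109.02115, 2021.

[11] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[12] H. Fujisaka and T. Yamada. Stability theory of synchronized motion in coupled-oscillator systems. *Progress of Theoretical Physics*, 1983.

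[13] L. Angelini, F. De Carlo, C. Marangi, M. Pellicoro and S. Stramaglia. Clustering data by inhomogeneous chaotic map lattices. *Physical Review Letters*, 2000.

[14] L. Becchetti, A. Clementi, E. Natale, F. Pasquale and L. Trevisan. Find your place: Simple distributed algorithms for community detection. *SODA*, 2017.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] A. Zygmund. *Trigonometric Series*, Volume II. Cambridge University Press, 1959.

[19] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
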